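# A Short Convergence Proof for the Inexact Relaxed Generalized Newton Method for Generalized Absolute Value Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yu, Zhang and Yuan proved that the inexact relaxed generalized Newton (IRGN) method for $Ax+B|x|=b$ converges globally and linearly when $A$ is invertible and $\|A^{-1}\|$ is small enough in terms of $\|A\|$, $\|B\|$, the relaxation matrix $\Omega$ and the tolerance $\theta$. We give a short, self-contained proof under a weaker hypothesis. An IRGN step is written as a Picard step plus two error terms, and the theorem follows by taking norms. No bound for the inverse of the Newton matrix and no auxiliary lemma are needed. The same inequality shows that, if $\sigma_{\min}(A)>3\|B\|+2\|\Omega\|$, there is a range of tolerances independent of $\|A\|$ for which the method converges Q-linearly in the norm $v\mapsto\|Av\|$.

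**Key words:** *generalized absolute value equations, generalized Newton method, Picard iteration, inexact, linear convergence*

**Mathematics Subject Classification:** *65F10, 65H10, 90C30*

## 1 Introduction

Given $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the generalized absolute value equations (GAVE) ask for $x\in\mathbb R^n$ with

$$F(x):=Ax+B|x|-b=0,\tag{1.1}$$

where $|x|$ is taken entrywise. The problem goes back to Rohn [10]. The case $B=-I$ is known as the absolute value equations (AVE), and much of the interest in both problems comes from their connection with linear complementarity [9].

Two basic solvers for (1.1) are the Picard iteration [11]

$$Ax^{k+1}=b-B|x^k|\tag{1.2}$$

and the generalized Newton (GN) iteration

$$[A+BD(x^k)]x^{k+1}=b,\qquad D(x):=\mathbf{diag}(\mathbf{sign}(x)).\tag{1.3}$$

Mangasarian [8] proposed (1.3) for the AVE and proved convergence for $\|A^{-1}\|<1/4$. The constant was improved to $1/3$ by Griewank et al. [5] and by Bello Cruz et al. [2], and the latter also allowed inexact linear solves. Guo [6] treated the exact iteration under the condition $\rho(|A^{-1}|)<1/3$. Li [7] shifted the Newton matrix by the identity, and Cao et al. [3] introduced a relaxation that contains both (1.2) and (1.3). Inexact splitting methods with a fixed coefficient matrix were analyzed by Yu, Chen and Han [13].

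Yu, Zhang and Yuan [14] combined a relaxation matrix $\Omega$ with a relative residual tolerance $\theta$. Their inexact relaxed generalized Newton (IRGN) method is recalled in Algorithm 2.1, and their main result is the following.

**Theorem 1.1** ([14, Theorem 3.3]). *Let $A$ be invertible, let $\Omega$ be positive semi-definite, let $0\le\theta<1$, and suppose that $A+\Omega+BD(x)$ is invertible for all $x$. If*

$$\|A^{-1}\|\,\big[\theta(\|A\|+3\|B\|+2\|\Omega\|)+3\|B\|+2\|\Omega\|\big]<1,\tag{1.4}$$

*then the GAVE (1.1) has a unique solution, and every IRGN sequence converges to it linearly.*

The proof in [14] follows the pattern of [2]. It introduces a family of inexact iteration maps and bounds the linearization remainder of $F$. From this it derives a one-step estimate in terms of the norms of the Newton matrix and its inverse, and it then controls the inverse by Banach's perturbation lemma. Unique solvability is quoted from [12]. The shorter arguments for exact iterations in [14, Theorem 2.2] and [6, Theorem 11] also bound the inverse of the Newton matrix.

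We instead compare the IRGN step with the Picard step (1.2). The Picard map supplies the solution, the comparison is a single identity, and the triangle inequality finishes the proof (Theorem 3.1). The resulting inequality also yields Theorem 3.3, which removes $\|A\|$ from the hypothesis at the price of measuring the error in the norm $v\mapsto\|Av\|$.

The individual ingredients are standard. The contraction argument for solvability appears, for a related piecewise linear system, in [1, Proposition 1]. Our error identity, with zero residual, is a rearrangement of the one in the proof of [14, Theorem 2.2]. The residual is bounded as for the inexact Picard method in [13, Corollary 3.4]. The weighted norm is modeled on the one used by Dembo, Eisenstat and Steihaug [4] in the local theory of inexact Newton methods. What we contribute is the direct route through these ingredients and the weaker hypotheses that it gives.

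Section 2 recalls the method and rewrites it in Picard form. Section 3 contains the convergence proofs, Section 4 gives two examples on sharpness, and Section 5 concludes.

We close this section with the notation. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the spectral norm of a matrix, and $\mathbf{sign}(0)=0$. For invertible $A$ we put

$$\sigma=\|A^{-1}\|^{-1}=\sigma_{\min}(A),\qquad \beta=\|B\|,\qquad \omega=\|\Omega\|.$$

For all $x,y\in\mathbb R^n$,

$$D(x)x=|x|,\qquad \|D(x)\|\le1,\qquad \big\||x|-|y|\big\|\le\|x-y\|,\qquad \sigma\|x\|\le\|Ax\|.\tag{1.5}$$

Beyond (1.5) we use only the contraction principle: a map $\mathbb R^n\to\mathbb R^n$ with Lipschitz constant less than $1$ has exactly one fixed point.

## 2 The IRGN Iterative Method

**Algorithm 2.1** (**The IRGN iterative method** [14]). Choose $x^0\in\mathbb R^n$, $\Omega\in\mathbb R^{n\times n}$ and $\theta\in[0,1)$. For $k=0,1,2,\ldots$, take any $x^{k+1}$ whose residual

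$$r^k:=[A+\Omega+BD(x^k)]x^{k+1}-\Omega x^k-b\tag{2.1}$$

satisfies

$$\|r^k\|\le\theta\|F(x^k)\|.\tag{2.2}$$

In [14] the matrix $\Omega$ is positive semi-definite, but we do not need this. The choice $\theta=0$ gives the exact relaxed (RGN) method, and $\theta=0$, $\Omega=0$ gives (1.3).

Since $D(x^k)x^k=|x^k|$, equation (2.1) is the same as

$$Ax^{k+1}=b-B|x^k|+r^k-[\Omega+BD(x^k)](x^{k+1}-x^k).\tag{2.3}$$

This is the Picard step (1.2) with two error terms. The first is controlled by (2.2), and the second has norm at most $(\beta+\omega)\|x^{k+1}-x^k\|$.

## 3 Convergence Analysis

**Theorem 3.1.** *Let $A$ be invertible, let $B,\Omega\in\mathbb R^{n\times n}$ and $\theta\in[0,1)$, and suppose that*

$$\theta(\|A\|+\beta)+3\beta+2\omega<\sigma.\tag{3.1}$$

*Then the GAVE (1.1) has a unique solution $x^*$, and $A+\Omega+BD(x)$ is invertible for all $x$, so that Algorithm 2.1 is well defined. Every sequence it generates, from any starting point, satisfies*

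$$\|x^{k+1}-x^*\|\le q\,\|x^k-x^*\|\quad(k\ge0),\qquad q:=\frac{\theta(\|A\|+\beta)+2\beta+\omega}{\sigma-\beta-\omega}<1.$$

*Proof.* By (3.1) we have $\beta+\omega<\sigma$. The Picard map $x\mapsto A^{-1}(b-B|x|)$ has Lipschitz constant at most $\beta/\sigma<1$, so it has exactly one fixed point $x^*$, which is the unique solution of (1.1). If $[A+\Omega+BD(x)]v=0$, then $\sigma\|v\|\le\|Av\|\le(\beta+\omega)\|v\|$, so $v=0$. This proves the invertibility.

Put $e^k=x^k-x^*$. Subtracting $Ax^*=b-B|x^*|$ from (2.3) gives

$$Ae^{k+1}=r^k-B(|x^k|-|x^*|)-[\Omega+BD(x^k)](e^{k+1}-e^k).$$

Since $F(x^k)=Ae^k+B(|x^k|-|x^*|)$, taking norms term by term with (2.2) and (1.5) yields

$$\|Ae^{k+1}\|\le\theta\big(\|Ae^k\|+\beta\|e^k\|\big)+\beta\|e^k\|+(\beta+\omega)\big(\|e^{k+1}\|+\|e^k\|\big).\tag{3.2}$$

Use $\|Ae^{k+1}\|\ge\sigma\|e^{k+1}\|$ on the left and $\|Ae^k\|\le\|A\|\|e^k\|$ on the right to obtain

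$$(\sigma-\beta-\omega)\|e^{k+1}\|\le\big[\theta(\|A\|+\beta)+2\beta+\omega\big]\|e^k\|.$$

This is the asserted estimate, and $q<1$ is a restatement of (3.1). □

**Remark 3.2.** Theorem 3.1 contains Theorem 1.1. Indeed, (1.4) says that

$$\theta(\|A\|+\beta)+3\beta+2\omega+2\theta(\beta+\omega)<\sigma,$$

which implies (3.1). The contraction factor obtained in the proof of [14, Theorem 3.3] is $q+2\theta(\beta+\omega)/(\sigma-\beta-\omega)$, so nothing is lost in the rate either. Theorem 2.2, Theorem 3.7 and Corollary 3.8 of [14] are special cases of Theorem 1.1 and follow as well.

The proof of Theorem 1.1 is now complete. Its last step, moving $(\beta+\omega)\|e^{k+1}\|$ to the left, does the job that Banach's lemma does in [2, 14]. Because that step comes last, both $\|Ae^k\|$ and $\|Ae^{k+1}\|$ are still present in (3.2), and a second result follows at once.

**Theorem 3.3.** *Let $A$ be invertible, let $B,\Omega\in\mathbb R^{n\times n}$ and $\theta\in[0,1)$, and suppose that*

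$$\theta(\sigma+\beta)+3\beta+2\omega<\sigma.\tag{3.3}$$

*Then the GAVE (1.1) has a unique solution $x^*$, Algorithm 2.1 is well defined, and every sequence it generates satisfies*

$$\|A(x^{k+1}-x^*)\|\le\tilde q\,\|A(x^k-x^*)\|\quad(k\ge0),\qquad \tilde q:=\frac{\theta(\sigma+\beta)+2\beta+\omega}{\sigma-\beta-\omega}<1.$$

*In particular, $\|x^k-x^*\|\le\sigma^{-1}\tilde q^{\,k}\|A(x^0-x^*)\|$.*

*Proof.* Up to and including (3.2), the preceding proof uses (3.1) only through $\beta+\omega<\sigma$, which also follows from (3.3). Multiply (3.2) by $\sigma$ and apply $\sigma\|e^j\|\le\|Ae^j\|$ for $j=k,k+1$ on the right. This gives

$$(\sigma-\beta-\omega)\|Ae^{k+1}\|\le\big[\theta(\sigma+\beta)+2\beta+\omega\big]\|Ae^k\|,$$

and $\tilde q<1$ is a restatement of (3.3). The last assertion follows by induction and (1.5). □

**Remark 3.4.** Suppose that $\sigma>3\beta+2\omega$. Conditions (1.4) and (3.3) allow, respectively,

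$$\theta<\frac{\sigma-3\beta-2\omega}{\|A\|+3\beta+2\omega}\qquad\text{and}\qquad\theta<\frac{\sigma-3\beta-2\omega}{\sigma+\beta}.$$

The first bound is at most $1/(\|A\|\|A^{-1}\|)$, a limitation already pointed out for the AVE in [2]. The second does not involve $\|A\|$. For the AVE with $\Omega=0$ it reads $\theta<(1-3\|A^{-1}\|)/(1+\|A^{-1}\|)$.

## 4 Examples

The first example shows that the one-step factor $\tilde q$ cannot be replaced by any smaller function of $\sigma,\beta,\omega,\theta$.

**Example 4.1.** Let $n=1$, $A=-\sigma$, $B=\beta$, $\Omega=\omega$ and $b=\sigma+\beta$, where $\beta,\omega\ge0$ and $\beta+\omega<\sigma$. Then $x^*=-1$ and $q=\tilde q$. Start at $x^0=t>0$ and choose $x^1$ so that $r^0=-\theta F(t)$. By (2.1),

$$-(\sigma-\beta-\omega)x^1=\omega t+b-\theta F(t).$$

As $t\to0^+$ we have $F(t)\to-b$, and hence

$$e^0\to1,\qquad e^1\to1-\frac{(1+\theta)(\sigma+\beta)}{\sigma-\beta-\omega}=-\tilde q.$$

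Thus $|Ae^1|/|Ae^0|\to\tilde q$. This concerns a single step and does not show that (3.3) is necessary for convergence.

The second example shows that Theorem 3.3 would be false with the Euclidean norm in place of the weighted one.

**Example 4.2.** Let $A=\mathbf{diag}(1,a)$ with $a\ge1$, and let $B=\Omega=0$, $b=0$ and $0<\theta<1$. Then $x^*=0$, condition (3.3) holds, and (2.2) reads $\|Ax^{k+1}\|\le\theta\|Ax^k\|$. Define

$$x^k=\theta^k(0,1)^\top\quad(k\text{ even}),\qquad x^k=a\theta^k(1,0)^\top\quad(k\text{ odd}).$$

Since $\|Ax^k\|=a\theta^k$ for all $k$, this is an IRGN sequence. For every even $k$ we have $\|x^{k+1}\|=\theta a\|x^k\|$. When $\theta a\ge1$, the sequence therefore converges, but not Q-linearly in the Euclidean norm.

## 5 Concluding Remarks

Written in the form (2.3), the IRGN method is a perturbed Picard iteration, and the convergence theorem of [14] reduces to the single inequality (3.2). Under (3.1), this inequality gives Q-linear convergence in the Euclidean norm. Under the weaker condition (3.3), it gives Q-linear convergence in the norm $v\mapsto\|Av\|$. Both conditions require $\sigma_{\min}(A)>3\|B\|+2\|\Omega\|$, and we make no claim outside that range.

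## References

[1] J.G. Barrios, J.Y. Bello Cruz, O.P. Ferreira and S.Z. Németh, A semi-smooth Newton method for a special piecewise linear system with application to positively constrained convex quadratic programming, arXiv:1508.01582 (2015).

[2] J.Y. Bello Cruz, O.P. Ferreira and L.F. Prudente, On the global convergence of the inexact semi-smooth Newton method for absolute value equation, *Comput. Optim. Appl.* 65 (2016) 93–108.

[3] Y. Cao, Q. Shi and S.-L. Zhu, A relaxed generalized Newton iteration method for generalized absolute value equations, *AIMS Math.* 6 (2021) 1258–1275.

[4] R.S. Dembo, S.C. Eisenstat and T. Steihaug, Inexact Newton methods, *SIAM J. Numer. Anal.* 19 (1982) 400–408.

[5] A. Griewank, J.-U. Bernt, M. Radons and T. Streubel, Solving piecewise linear equations in abs-normal form, *Linear Algebra Appl.* 471 (2015) 500–530.

[6] C.-H. Guo, Comments on finite termination of the generalized Newton method for absolute value equations, arXiv:2401.12407 (2024).

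[7] C.-X. Li, A modified generalized Newton method for absolute value equations, *J. Optim. Theory Appl.* 170 (2016) 1055–1059.

[8] O.L. Mangasarian, A generalized Newton method for absolute value equations, *Optim. Lett.* 3 (2009) 101–108.

[9] O.L. Mangasarian and R.R. Meyer, Absolute value equations, *Linear Algebra Appl.* 419 (2006) 359–367.

[10] J. Rohn, A theorem of the alternatives for the equation $Ax+B|x|=b$, *Linear Multilinear Algebra* 52 (2004) 421–426.

[11] J. Rohn, V. Hooshyarbakhsh and R. Farhadsefat, An iterative method for solving absolute value equations and sufficient conditions for unique solvability, *Optim. Lett.* 8 (2014) 35–44.

[12] S.-L. Wu and C.-X. Li, A note on unique solvability of the absolute value equation, *Optim. Lett.* 14 (2020) 1957–1960.

[13] D. Yu, C. Chen and D. Han, An inexact framework of the Newton-based matrix splitting iterative method for the generalized absolute value equation, arXiv:2103.10129 (2021).

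[14] D. Yu, Y. Zhang and Y. Yuan, An inexact relaxed generalized Newton iterative method for solving generalized absolute value equations, *Pac. J. Optim.* 20 (2024) 23–44.
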